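# An Inverse-Square Rate for Progressive Decoupling in Lipschitz Convex Control, and Its Optimality over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive decoupling solves a convex problem of Bolza through separate subproblems at the individual instants of time. With a fixed proximal parameter, its worst-case error after $k$ averaged iterations is of order $1/k$. We consider problems with $n$ states whose costs are convex, Lipschitz and measurable in time, and which have an optimal arc with a known bound on its state and velocity. For these we give a variable-metric version whose error per unit of time is $O(n/k^2)$, whatever the horizon, with no smoothness or strong convexity. Its subproblems are entropic forms of the proximal step. They can be replaced by ordinary proximal steps and subgradient evaluations at a cost polynomial in $n$ and $\log k$. Conversely, no deterministic method that learns the costs from such ordinary subproblems can improve the exponent 2 uniformly in the horizon with a constant polynomial in $n$. The problems that show this have only polylogarithmically many states.

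**Keywords:** *progressive decoupling, convex problems of Bolza, variable metrics, entropic smoothing, parallelism in time, lower complexity bounds.*

MSC classifications: 49M27, 65K10, 90C25, 90C60

## 1 Introduction

A decomposition method exchanges one large problem for many rounds of small ones, and its merit depends on how many rounds it needs. Here we ask how few rounds can suffice when a control problem is decomposed all the way down to its instants of time.

The setting is a *linkage problem*. Let $\Omega$ be a complete measure space of finite mass $|\Omega|$, let $\mathcal S$ be a closed subspace of $\mathcal L^2(\Omega,\mathbb R^m)$, and let $f_t$ be convex functions on $\mathbb R^m$ depending measurably on $t\in\Omega$. One wishes to

$$(P_{\rm link})\qquad \text{minimize }\ \Phi(z)=\int_\Omega f_t(z(t))\,dt\ \text{ over } z\in\mathcal S .$$

Rockafellar's *progressive decoupling algorithm* (PDA) [16] alternates projections on $\mathcal S$ and $\mathcal S^\perp$ with the minimization, separately for each $t$, of

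$$f_t(\zeta)-w^k(t)\cdot\zeta+\tfrac r2|\zeta-z^k(t)|^2. \tag{1.1}$$

In [17] he applied it to convex problems of Bolza,

$$(P_{\rm arcs})\qquad \text{minimize }\ \mathcal J(x)=\int_0^T L(t,x(t),\dot x(t))\,dt+l(x(0),x(T)),$$

posed over arcs in $\mathbb R^n$ with square-integrable derivatives. For this one takes $m=2n$ and lets $\Omega$ be $[0,T]$ together with an atom $*$ of mass 1. The subspace $\mathcal S$ consists of the functions with $z(t)=(x(t),\dot x(t))$ and $z(*)=(x(0),x(T))$ for some arc $x$.

Weak convergence is proved in [17] for time-independent $L$. That paper closes by raising the questions of rates and of time dependence. It also observes that its optimal primal and dual arcs have bounded derivatives, which is more than the Hilbert space theory uses. We will see that such bounds make a faster method possible.

Call $(P_{\rm arcs})$ *normalized* if $L(t,\cdot,\cdot)$ and $l$ are convex and 1-Lipschitz, $L$ is measurable in $t$ with $L(\cdot,0,0)$ integrable, and some optimal arc has $|z(t)|\le1$ almost everywhere on $\Omega$. Other Lipschitz constants and bounds reduce to these by scaling.

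The PDA is a case of Douglas–Rachford splitting [6], so averaging its iterates gives an error $O((T+1)/k)$ [8]. For fixed $r$ this order is exact. Take $n=1$, $k\ge r$, $\varepsilon=r/(4k)$, and

$$L=\varepsilon|x-\tfrac12|,\qquad l=\varepsilon|x(0)-\tfrac12|+\varepsilon|x(T)-\tfrac12|.$$

Started from zero, the iterates are constant arcs advancing by $\varepsilon/r$. The first $k$ of them, and their averages, have error at least $r(T+2)/(16k)$.

Our main result, Theorem 3.2, replaces $r$ by matrices $R_k(t)$ and smooths the subproblems (1.1). On every normalized problem the resulting arcs satisfy

$$\mathcal J(\bar x^k)-\min\mathcal J\ \le\ C\,\frac{n\,(T+1)}{k^2} \tag{1.2}$$

with an absolute constant $C$. The theorem holds for an arbitrary subspace $\mathcal S$.

Theorem 4.3 shows that the exponent in (1.2) is the right one. It concerns all deterministic schemes that learn about $L$ through minimization subproblems at the individual instants, with unlimited memory and computation between rounds. For each $\delta\in(0,1]$ and large $k$, every such scheme has error at least

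$$(T+1)\,k^{-2-\delta} \tag{1.3}$$

after $k$ rounds on some normalized problem with $n\le(\log k)^{30/\delta}$ and $T\le k^{2+\delta}$.

The idea behind (1.2) is as follows. Smoothing $f_t$ with accuracy $\mu$ yields a Hessian $H$, and the duality gap controls the primal and dual errors *linearly* in the norms of $H$ and $H^{-1}$. When the errors are also bounded pointwise, the gap controls them *quadratically* in the norms of $H^{1/2}$ and $H^{-1/2}$. In that metric the problem acts as if it were strongly convex in both the primal and the dual variables, with modulus of order $\sqrt\mu$.

Several ingredients have a history. The smoothing is that of the entropic barrier of Bubeck and Eldan [1]. Converting strong convexity into growing weights is the acceleration device of Chambolle and Pock [3]. Barriers were combined with splitting in [11], and Xiong and Freund [20] rescale a primal-dual method by barrier Hessians. Semidefinite proximal terms for the PDA are studied in [10]. Our finite version of the local step uses cuts in a way related to Dong, Jiang, Lee, Padmanabhan and Ye [4], who bound the total number of oracle calls rather than the number of rounds.

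Interior-point methods [14], [5] solve a discretization with $N$ stages in roughly $\sqrt N$ iterations, given barriers for the stages. With time steps of length $\varepsilon$ this is $\sqrt{T/\varepsilon}$. By (1.2), an error $\varepsilon$ per unit of time takes $O(\sqrt{n/\varepsilon})$ iterations, with no mesh and no dependence on $T$.

Lower bounds for parallel and proximal methods are given in [13], [2], [19]. They use functions whose dimension is polynomial in the number of rounds, so they say little when the state space is small. Our construction follows a chain of hidden pointers [15] and protects it with Reed–Solomon codes. Its recursion resembles refereed games [7], and [9] has a related simulation of computations by linear programs.

Section 2 develops the subproblem at a single instant, and Section 3 assembles the algorithm. Section 4 proves the lower bound. Section 5 takes up randomization, fixed horizons and what remains open.

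## 2 Fitting an ellipsoid to each subproblem

In this section $t$ is fixed and suppressed, and $f$ is convex and 1-Lipschitz on $\mathbb R^m$. We write $\mathbb B$ for the closed unit ball and $|\zeta|_R^2=\zeta\cdot R\zeta$. Let $F$ equal $f$ on $\mathbb B$ and $\infty$ elsewhere. Its conjugate $F^*$ is finite, and

$$D(\zeta,\omega)=F(\zeta)+F^*(\omega)-\zeta\cdot\omega\ \ge 0 .$$

Cancellation of the function values gives, for $\zeta,\zeta'\in\mathbb B$,

$$(\omega'-\omega)\cdot(\zeta'-\zeta)=D(\zeta,\omega')+D(\zeta',\omega)-D(\zeta,\omega)-D(\zeta',\omega'). \tag{2.1}$$

Let $\psi$ be a strongly convex quadratic function. The usual proximal step finds $\hat z$ and $\hat w=-\nabla\psi(\hat z)$ with $D(\hat z,\hat w)=0$. We allow a small gap and ask in return for an ellipsoid around $\hat z$.

**Definition 2.1** (centered steps)**.** *Let $\mu>0$ and $\vartheta\ge1$. A $(\mu,\vartheta)$-centered step for $f$ and $\psi$ consists of a point $\hat z\in\mathbb B$, the vector $\hat w=-\nabla\psi(\hat z)$, and a symmetric matrix $0\prec M\preceq I$, such that*

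$$D(\hat z+Mh,\hat w)\le 11m\mu\quad\text{whenever } |h|\le 1/(6\vartheta), \tag{2.2}$$

$$\mu\,|M^{-1}(z-\hat z)|\le 2D(z,\hat w)+31m\mu\quad\text{for all } z\in\mathbb B. \tag{2.3}$$

We use three standard facts about a real random variable $X$ with a log-concave density, mean 0 and variance 1 [12, Section 5]. Its density is at most 1, $\Pr(X\ge0)\ge1/e$, and $\Pr(|X|>s)\le e^{1-s}$. Consequently

$$\Pr(X\ge\tfrac16)>\tfrac15,\qquad \mathbb E\,e^{X/2}\le 4. \tag{2.4}$$

**Lemma 2.2** (log-concave estimates)**.** *Let $U$ be convex and continuous on $\mathbb B$, with minimum 0, and let $U=\infty$ elsewhere. Let the probability density proportional to $e^{-U}$ have mean $\hat z$ and covariance $M^2$, where $M\succ0$. Then $M\preceq I$, and:*

(a) *$\mathbb E\,U\le m$.*

(b) *If $|M^{-1}(z-\hat z)|\le\frac16$, every closed half-space containing $z$ has probability greater than $\frac15$, and $U(z)\le5m$.*

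(c) *$|M^{-1}(z-\hat z)|\le 2U(z)+9m$ for all $z\in\mathbb B$.*

**Proof.** The density is carried by $\mathbb B$, so $M\preceq I$. Let $\zeta_0$ minimize $U$ and let $0<s<1$. From $U(\zeta_0+s(\zeta-\zeta_0))\le sU(\zeta)$ we get $\int e^{-sU}\le s^{-m}\int e^{-U}$. Jensen's inequality gives $(1-s)\,\mathbb E\,U\le m\log(1/s)$, and (a) follows as $s\to1$.

For a unit vector $u$, the variable $X(\zeta)=u\cdot M^{-1}(\zeta-\hat z)$ is log-concave with mean 0 and variance 1. A half-space containing the point in (b) has the form $\{X\ge c\}$ with $c\le\frac16$, so (2.4) applies. The closed convex set $\{U\le5m\}$ has probability at least $\frac45$ by (a). It therefore cannot be strictly separated from $z$, and so it contains $z$.

For (c), substitute $(z+\zeta)/2$ for $\zeta$ in $\int e^{X/2-U}$. Convexity and $U\ge0$ give

$$4\ \ge\ \mathbb E\,e^{X/2}\ \ge\ 2^{-m}e^{X(z)/4-U(z)/2}\,\mathbb E\,e^{X/4}\ \ge\ 2^{-m}e^{X(z)/4-U(z)/2}.$$

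Hence $X(z)\le2U(z)+4(m+2)\log2\le 2U(z)+9m$ for every $u$. □

By a *model* we mean a function $G\le F$ that is convex and continuous on $\mathbb B$ and equals $\infty$ elsewhere. Put

$$Z_G(\omega)=\int_{\mathbb B}e^{(\omega\cdot\zeta-G(\zeta))/\mu}\,d\zeta,\qquad J(G)=\max_\omega\{-\mu\log Z_G(\omega)-\psi^*(-\omega)\}. \tag{2.5}$$

The function being maximized is strongly concave. Let $\hat w$ be its maximizer, and obtain $\hat z$ and $M$ from Lemma 2.2 with

$$\mu U(\zeta)=G(\zeta)+G^*(\hat w)-\hat w\cdot\zeta .$$

The optimality condition in (2.5) is $\hat z=\nabla\psi^*(-\hat w)$, that is, $\hat w=-\nabla\psi(\hat z)$. We call $(\hat z,\hat w,M)$ the *entropic step* for $G$.

**Proposition 2.3** (the entropic step is centered)**.** *The entropic step for $G=F$ is $(\mu,1)$-centered.*

**Proof.** Here $\mu U=D(\cdot,\hat w)$, so (2.2) and (2.3) follow from parts (b) and (c) of Lemma 2.2. □

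This step integrates over all values of $f$ on $\mathbb B$. A small amount of ordinary information about $f$ does almost as well.

**Proposition 2.4** (finite version)**.** *A $(\mu,\sqrt m)$-centered step can be determined from one minimization of $F+\psi$, followed by at most $65+16m\log^+(1/\mu)$ batches of $2m$ evaluations. The minimization and each evaluation are to supply the value of $f$ and one subgradient of $f$ at the point concerned.*

**Proof.** Let $z_0$ minimize $F+\psi$ and let $g_0\in\partial f(z_0)$. Since $-\nabla\psi(z_0)\in\partial F(z_0)$, a model is defined on $\mathbb B$ by

$$G_0(\zeta)=f(z_0)+\max\{g_0\cdot(\zeta-z_0),\ -\nabla\psi(z_0)\cdot(\zeta-z_0)\}.$$

The point $z_0$ minimizes $G_0+\psi$, and $F(\zeta)\le G_0(\zeta)+2|\zeta-z_0|$.

Given the current model $G$, take its entropic step. Evaluate $f$ at the $2m$ points $\hat z\pm Me_i/6$, which lie in $\mathbb B$ by Lemma 2.2(b). Put

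$$E(\zeta)=F(\zeta)+G^*(\hat w)-\hat w\cdot\zeta.$$

Suppose $E\le11m\mu$ at all these points. By convexity the same bound holds at $\hat z+Mh$ for $|h|\le1/(6\sqrt m)$. The difference $E-D(\cdot,\hat w)$ is a nonnegative constant, and it is at most $E(\hat z)\le11m\mu$. This gives (2.2). Since $\mu U\le E$, Lemma 2.2(c) gives (2.3), and we stop.

Otherwise $E(z)>11m\mu$ at one of the points. Let $G^+$ be the maximum of $G$ and the affine minorant of $f$ found there. On a half-space containing $z$ we have

$$G^+(\zeta)+G^*(\hat w)-\hat w\cdot\zeta>11m\mu.$$

By Lemma 2.2(a) and (b), this half-space meets $\{U\le10m\}$ in a set of probability at least $\frac1{10}$. On that set $G^+\ge G+\mu$. Therefore

$$Z_{G^+}(\hat w)\le\big(1-\tfrac1{10}(1-e^{-1})\big)Z_G(\hat w),\qquad\text{and so}\qquad J(G^+)\ge J(G)+\mu/16 .$$

We replace $G$ by $G^+$ and repeat.

Every model has $J(G)\le J(F)$, so it remains to bound $J(F)-J(G_0)$. For a random point $\zeta\in\mathbb B$ with density $\rho$, the inequalities of Jensen and Fenchel give

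$$J(G)\le\mathbb E\,G(\zeta)+\psi(\mathbb E\zeta)+\mu\int\rho\log\rho, \tag{2.6}$$

with equality for the density of the entropic step. Let $\zeta$ have that density for $G_0$, and replace it by $\zeta'=z_0+s(\zeta-z_0)$ with $s=\min\{1,\mu\}$. Because $z_0$ minimizes $G_0+\psi$, convexity shows that the sum of the first two terms in (2.6), for $G_0$, does not increase. The third term increases by $m\mu\log(1/s)$. Also $F(\zeta')\le G_0(\zeta')+4\mu$. Applying (2.6) to $F$ and $\zeta'$, we get

$$J(F)\le J(G_0)+4\mu+m\mu\log^+(1/\mu).$$

At most $64+16m\log^+(1/\mu)$ batches can thus fail the test. □

The next lemma is the source of the acceleration. The Hessian associated with the smoothing is $\mu M^{-2}$, and the matrix $Q$ below is essentially a multiple of its square root.

**Lemma 2.5** (quadratic growth from boundedness)**.** *Let $\tau>0$ and $\mu=12\vartheta\tau^2$, and let $(\hat z,\hat w,M)$ be $(\mu,\vartheta)$-centered. Put*

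$$Q=6\vartheta\tau\,(M+\mu I)^{-1},\qquad w'=\operatorname*{argmin}_{\omega\in\mathbb B}|M(\omega-\hat w)|. \tag{2.7}$$

*Then for all $z,w\in\mathbb B$,*

$$\tfrac\tau2|z-\hat z|^2_Q+\tfrac\tau2|w-w'|^2_{Q^{-1}}\ \le\ (\hat w-w)\cdot(\hat z-z)+D(z,w)+28m\mu. \tag{2.8}$$

**Proof.** Since $|z-\hat z|\le2$, the Cauchy–Schwarz inequality and (2.3) give

$$\tfrac\tau2|z-\hat z|_Q^2\le\tfrac\mu4|z-\hat z|^2_{M^{-1}}\le\tfrac\mu2|M^{-1}(z-\hat z)|\le D(z,\hat w)+16m\mu .$$

Let $\Delta=D(\hat z,w)-D(\hat z,\hat w)$. By (2.1) and (2.2), we have $(w-\hat w)\cdot Mh\le\Delta+11m\mu$ when $|h|\le1/(6\vartheta)$. The point $w'$ is the projection of $\hat w$ on $\mathbb B$ in the norm $|M\cdot|$, so

$$|M(w-w')|\le|M(w-\hat w)|\le6\vartheta(\Delta+11m\mu).$$

As $|w-w'|\le2$, it follows that

$$\tfrac\tau2|w-w'|^2_{Q^{-1}}=\frac{|w-w'|^2_{M+\mu I}}{12\vartheta}\le\frac{2|M(w-w')|+4\mu}{12\vartheta}\le\Delta+12m\mu .$$

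Add the two estimates and use (2.1). □

## 3 Accelerating the progressive decoupling algorithm

We return to $(P_{\rm link})$. Assume that every $f_t$ is convex and 1-Lipschitz and that $t\mapsto f_t(0)$ is integrable. Write $\|z\|_R^2=\int_\Omega|z(t)|^2_{R(t)}dt$. Take $\vartheta=1$ if Proposition 2.3 supplies the centered steps, and $\vartheta=\sqrt m$ if Proposition 2.4 does.

**Algorithm 3.1** (PDA with a square-root metric)**.** *Start from $z^1=w^1=0$ and $R_1\equiv I$. In iteration $k$, let $\tau_k=2/k$ and $\mu_k=12\vartheta\tau_k^2$.*

(a) *Compute*
$$y^k=\operatorname*{argmin}_{y\in\mathcal S}\big\{\langle w^k,y\rangle+\tfrac12\|y-z^k\|^2_{R_k}\big\}.$$

(b) *For each $t$ separately, take a $(\mu_k,\vartheta)$-centered step $(\hat z,\hat w,M)$ for $f_t$ and*
$$\psi(\zeta)=\tfrac12|\zeta-y^k(t)|^2_{R_k(t)}-w^k(t)\cdot\zeta .$$

(c) *For each $t$ separately, form $Q$ and $w'$ by (2.7) with $\tau=\tau_k$, and set*
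$$z^{k+1}=\hat z,\qquad R_{k+1}=\frac{R_k+\tau_kQ}{1+\tau_k},$$
$$w^{k+1}=\operatorname*{argmin}_\omega\big\{|\omega-\hat w|^2_{R_k^{-1}}+\tau_k|\omega-w'|^2_{Q^{-1}}\big\}.$$

*The output $\bar y^k\in\mathcal S$ is the average of $y^1,\dots,y^k$ in which $y^j$ has weight proportional to $j(j+1)$.*

The pointwise operations preserve measurability by the usual rules for normal integrands [18, Chapter 14], subgradients being chosen of least norm. Each $R_k$ is bounded and has a bounded inverse, so all iterates lie in $\mathcal L^2$.

If one sets $\mu_k=\tau_k=0$ and $R_k\equiv rI$, and uses exact proximal steps in (b), the subproblems are those of the original PDA. For $(P_{\rm arcs})$, step (a) is an unconstrained linear-quadratic problem. It takes the place of the explicit projection in [17, Theorem 3.3].

**Theorem 3.2** (inverse-square rate)**.** *For every $k$ and every $z\in\mathcal S$ with $|z(t)|\le1$ almost everywhere,*

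$$\Phi(\bar y^k)\le\Phi(z)+10^4\,\frac{\vartheta\,m\,|\Omega|}{k^2}. \tag{3.1}$$

*In particular, with entropic steps, (1.2) holds for every normalized problem of Bolza, with $C=2\cdot10^4$.*

**Proof.** Fix $z$ and a measurable function $w$ with values in $\mathbb B$. We do not require $w\in\mathcal S^\perp$. Put

$$\Pi_k=\|z-z^k\|^2_{R_k}+\|w-w^k\|^2_{R_k^{-1}},\qquad \hat\Pi_k=\|z-\hat z\|^2_{R_k}+\|w-\hat w\|^2_{R_k^{-1}},$$

where $\hat z$ and $\hat w$ are the functions produced in iteration $k$.

Step (b) gives $y^k-\hat z=R_k^{-1}(\hat w-w^k)$. Step (a) then says that $\hat w+R_k(\hat z-z^k)$ is orthogonal to $\mathcal S$, and hence to $y^k-z$. Therefore

$$\begin{aligned}
&\langle w,y^k-z\rangle+\langle\hat w-w,\hat z-z\rangle\\
&\quad=\langle w-\hat w,y^k-\hat z\rangle+\langle\hat w,y^k-z\rangle\\
&\quad=\langle w-\hat w,R_k^{-1}(\hat w-w^k)\rangle+\langle R_k(z^k-\hat z),\hat z-z\rangle+\langle z^k-\hat z,\hat w-w^k\rangle\\
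&\quad=\tfrac12(\Pi_k-\hat\Pi_k)-\tfrac12\big\|z^k-\hat z-R_k^{-1}(\hat w-w^k)\big\|^2_{R_k}.
\end{aligned} \tag{3.2}$$

Convexity of matrix inversion gives $R_k^{-1}+\tau_kQ^{-1}\succeq(1+\tau_k)R_{k+1}^{-1}$. The quadratic minimized in step (c) has a nonnegative minimum. Hence

$$\hat\Pi_k+\tau_k\|z-\hat z\|_Q^2+\tau_k\|w-w'\|^2_{Q^{-1}}\ \ge\ (1+\tau_k)\Pi_{k+1}. \tag{3.3}$$

Integrate (2.8) and combine it with (3.2) and (3.3). The result is

$$\langle w,y^k\rangle-\int_\Omega F_t^*(w(t))\,dt-\Phi(z)\ \le\ \tfrac12\Pi_k-\tfrac{1+\tau_k}2\,\Pi_{k+1}+28m\mu_k|\Omega|. \tag{3.4}$$

The weights $\lambda_j=j(j+1)$ satisfy

$$\lambda_j(1+\tau_j)=\lambda_{j+1},\qquad \lambda_j\mu_j\le96\vartheta,\qquad \sum_{j\le k}\lambda_j\ge k^3/3.$$

Also $\Pi_1\le2|\Omega|$. The weighted sum of (3.4) telescopes to

$$\langle w,\bar y^k\rangle-\int_\Omega F_t^*(w(t))\,dt-\Phi(z)\le\frac3{k^3}\,(2+2688\,\vartheta mk)\,|\Omega|\le10^4\,\frac{\vartheta m|\Omega|}{k^2}.$$

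The iterates do not depend on $w$, so we may now choose $w(t)\in\partial f_t(\bar y^k(t))$. Then $|w|\le1$ and

$$F_t^*(w)\le f_t^*(w)=w\cdot\bar y^k-f_t(\bar y^k).$$

This proves (3.1). □

Constraints expressed by infinite values can be admitted when there is a bounded dual solution.

**Corollary 3.3** (problems with constraints)**.** *Let $f_t$ be closed proper convex functions forming a normal integrand. Suppose $\bar z\in\mathcal S$ and $\bar w\in\mathcal S^\perp$ satisfy $\bar w(t)\in\partial f_t(\bar z(t))$, with $\Phi(\bar z)$ finite. Suppose also that $|\bar z(t)|\le\rho$ and $|\bar w(t)|\le\lambda$ for known positive $\rho$ and $\lambda$. Then $k$ iterations with entropic steps, applied to a Lipschitz envelope of $f_t$, yield $y\in\mathcal S$ and a measurable function $\tilde y$ with*

$$|\Phi(\tilde y)-\Phi(\bar z)|\le\varepsilon_k,\qquad \lambda\|y-\tilde y\|_{\mathcal L^1}\le\varepsilon_k,\qquad\text{where }\ \varepsilon_k=2\cdot10^4\,\lambda\rho\,m|\Omega|/k^2 .$$

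**Proof.** Let $\tilde f_t(\zeta)=\min_{\zeta'}\{f_t(\zeta')+2\lambda|\zeta-\zeta'|\}$. The subgradient inequality shows that the minimum is attained and that $\tilde f_t(\bar z(t))=f_t(\bar z(t))$. Theorem 3.2, applied to $\tilde f_t(\rho\,\cdot)/(2\lambda\rho)$, gives $y\in\mathcal S$ with $\int\tilde f_t(y)\le\Phi(\bar z)+\varepsilon_k$. Let $\tilde y(t)$ be a measurable choice of the minimizer at $y(t)$. Then

$$\tilde f_t(y)-2\lambda|y-\tilde y|=f_t(\tilde y)\ge f_t(\bar z)+\bar w\cdot(y-\bar z)-\lambda|y-\tilde y|.$$

Both claims follow on integrating, because $\langle\bar w,y-\bar z\rangle=0$. □

Such bounds $\rho$ and $\lambda$ exist for every problem covered by the convergence theorem of [17], by the observation in its Section 4 that the optimal primal and dual arcs are Lipschitz.

## 4 Constructing problems that resist every decoupling scheme

To compare Algorithm 3.1 with other methods, we specify only how a method obtains information about $(P_{\rm arcs})$.

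**Definition 4.1** (decoupling schemes)**.** *A decoupling scheme of width $N$ is a deterministic procedure that is given $n$ and $T$ and works in rounds. In each round it chooses at most $N$ normal integrands $\psi_t$, $t\in\Omega$, whose members are closed, proper and strongly convex on $\mathbb R^{2n}$. For each of them and every $t$, it receives a report: the minimizer of $f_t+\psi_t$, with the value and the least-norm subgradient of $f_t$ there. Its choices, and the arc it finally returns, may depend in any way on all earlier reports.*

Taking $\psi_t$ to be the indicator of a point gives an evaluation. The definition thus includes the PDA with any rule for changing metrics, extrapolating or restarting. It also includes cutting-plane and bundle methods built on these reports, with arbitrary master problems.

**Proposition 4.2** (upper bound in rounds)**.** *There are an absolute constant $C$ and a decoupling scheme of width $4n$ whose error after $k\ge2$ rounds, on every normalized problem, is at most*

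$$Cn^{7/2}(T+1)(\log k)^2/k^2.$$

**Proof.** Use Proposition 2.4 in Algorithm 3.1. Then $j$ iterations take $O(nj\log(j+1))$ rounds and leave an error $O(n^{3/2}(T+1)/j^2)$. Until the first iteration is complete, return the zero arc, whose error is at most $T+1$. □

**Theorem 4.3** (optimality of the exponent)**.** *Fix $\delta\in(0,1]$ and an integer $\alpha\ge1$. For every sufficiently large $k$ there are $n\le(\log k)^{30/\delta}$ and $T\in[1,k^{2+\delta}]$ with the following property. For every decoupling scheme of width $k^\alpha$, there is a normalized problem with these $n$ and $T$, and with $l=0$, on which the arc $x$ returned after $k$ rounds has*

$$\mathcal J(x)-\min\mathcal J\ \ge\ (T+1)\,k^{-2-\delta}.$$

The problems will hide a chain of keys $u_0,u_1,\dots,u_K$, each of which can be looked up only when its predecessor is known. The difficulty is that convexity permits mixtures of keys. In low dimension a small admixture of wrong keys can grow by a factor at every link, so that a plain chain could be evaded at exponentially small cost. We prevent this growth by a recursive arrangement, which we describe before proving the theorem.

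**Words and their codes.** Let $B$ and $\sigma$ be powers of 2, let $d\ge1$, and set

$$q=8\sigma B,\qquad \gamma=\frac\sigma q=\frac1{8B},\qquad A=1+3\gamma,\qquad K=B^d .$$

Then

$$A^B\le2,\qquad A(1-\gamma)\ge1+\gamma. \tag{4.1}$$

Let $\mathbb F$ be the field with $q$ elements. Let $P$ be a set of *keys* with $|P|\ge2$ and $|P|^{d+1}\le q^{\sigma+1}$. For each length up to $d+1$, identify the words of that length over $P$ with distinct polynomials over $\mathbb F$ of degree at most $\sigma$. Two different words of the same length then agree at no more than $\sigma$ points of $\mathbb F$.

For a word $V$, let $\phi(V)\in\mathbb R^{\mathbb F\times\mathbb F}$ have entry 1 at $(j,s)$ when $V(j)=s$, and entry 0 otherwise. For a word $U$, define the linear functional

$$e_U(y)=\frac1q\sum_{j}\ \sum_{s\ne U(j)}y_{js},$$

which has norm at most 1. For words of equal length,

$$e_U(\phi(U))=0,\qquad 1-\gamma\le e_U(\phi(V))\le1\quad\text{if }V\ne U. \tag{4.2}$$

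For a key $a$, write $Va$ for $V$ with $a$ appended, and $V^a$ for $V$ with its last letter replaced by $a$. Put

$$[V,a]=(\phi(V),\phi(V^a))\in Y:=\mathbb R^{2q^2}.$$

This vector represents the assertion that the last letter of $V$ leads to $a$.

**A tree of constraints.** Take a rooted tree of depth $d$ in which each interior node has $q^2$ children, labeled $(j,s)\in\mathbb F\times\mathbb F$. Divide $\mathbb F$ into $B$ groups of $8\sigma$ elements, and let $i(j)\in\{1,\dots,B\}$ be the group of $j$.

Give the root the range $(0,K]$. Give child $(j,s)$ of a node the $i(j)$th of the $B$ equal parts of that node's range. A leaf then has a range $(r-1,r]$, and we call $r$ its *index*.

Fix a key $u_0$ and two distinct keys $b,b'$. A *chain* is a sequence of keys $u_0,\dots,u_K$ with $u_K\in\{b,b'\}$. Each node $\nu$ carries a variable $z_\nu\in Y$, and a chain determines three kinds of constraints.

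(i) The root variable lies in the segment $I$ joining $[u_0,b]$ and $[u_0,b']$.

(ii) At an interior node $\nu$ of depth $h$, the tuple formed by $z_\nu$ and the variables of its children lies in a convex cone $W_h$. This cone has one generator for each word $V$ of length $h+1$ and each sequence of keys $a_0,\dots,a_B$ in which $a_0$ is the last letter of $V$. The generator is

$$z_\nu=[V,a_B],\qquad z_{(j,s)}=\begin{cases}[Va_{i(j)-1},\,a_{i(j)}]&\text{if } s=V(j),\\ 0&\text{otherwise.}\end{cases} \tag{4.3}$$

(iii) At a leaf of index $r$, the variable lies in the cone $C(u_{r-1},u_r)$. Here $C^0$ denotes the convex cone generated by all $[V,a]$ with $V$ of length $d+1$. The cone $C(u,u')$ is obtained by omitting the generators in which $V$ ends in $u$ and $a\ne u'$.

Only (iii) depends on $u_1,\dots,u_K$. The *violation* of an assignment $(z_\nu)$ is the sum, over all the constraints, of the Euclidean distances to the sets prescribed.

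The chain also determines *active* nodes $\nu$ and words $U_\nu$. The root is active, with word $u_0$. If $\nu$ is active, so is each child $\nu_j=(j,U_\nu(j))$. The word of that child is $U_\nu u_\kappa$, where $\kappa$ is the left end of the child's range. Assign $[U_\nu,u_{\kappa'}]$ to each active node with range $(\kappa,\kappa']$, and assign 0 to the other nodes. This *true assignment* has violation 0.

**Lemma 4.4** (stability of the chain)**.** *Consider two chains that differ only in their last key. Every assignment has violation at least $1/(3q)$ for one of them.*

**Proof.** Fix a chain. For an active node $\nu$ with word $U$ and range $(\kappa,\kappa']$, put $U'=U^{u_{\kappa'}}$ and

$$\Gamma_\nu(y,y')=A\,e_U(y)-e_{U'}(y').$$

This functional on $Y$ has norm at most 2. By (4.1) and (4.2),

$$\Gamma_\nu([V,a])\ge\gamma\quad\text{whenever }V\ne U. \tag{4.4}$$

It vanishes at $[U,u_{\kappa'}]$. At an active leaf it is therefore nonnegative on the cone in (iii).

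At an active interior node, put

$$\Delta_\nu=\Gamma_\nu(z_\nu)-\sum_{j\in\mathbb F}\beta_j\,\Gamma_{\nu_j}(z_{\nu_j}),\qquad \beta_j=\frac{A^{B+1-i(j)}}{8\sigma}\le\frac1{4\sigma}.$$

We claim that $\Delta_\nu\ge0$ on every generator (4.3).

Suppose first that $V=U$. Let $\kappa=\kappa_0<\dots<\kappa_B=\kappa'$ divide the range equally, and put $\varepsilon_i=e_{Uu_{\kappa_i}}(\phi(Ua_i))$. Then $\varepsilon_0=0$, and the sum in $\Delta_\nu$ is

$$\sum_{i=1}^BA^{B+1-i}(A\varepsilon_{i-1}-\varepsilon_i)=-A\varepsilon_B .$$

If $a_B=u_{\kappa'}$, then $\Delta_\nu=0$. If not, $\Delta_\nu\ge-1+A(1-\gamma)\ge0$.

Suppose next that $V\ne U$. Then $z_{\nu_j}=0$ unless $V(j)=U(j)$, and that happens for at most $\sigma$ values of $j$. For those $j$, both words in $z_{\nu_j}$ begin with $V$ rather than $U$, so

$$\Gamma_{\nu_j}(z_{\nu_j})\le A-(1-\gamma)=4\gamma.$$

The sum in $\Delta_\nu$ is thus at most $\gamma$, and (4.4) completes the proof of the claim.

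By telescoping down the tree, $\Gamma_{\rm root}(z_{\rm root})$ is a combination, with coefficients in $(0,1]$, of the $\Delta_\nu$ at active interior nodes and the $\Gamma_\nu$ at active leaves. Each of these functionals is nonnegative on its cone and has norm at most $2\sqrt{1+q/16}\le q$. So, for any assignment, $-\Gamma_{\rm root}(z_{\rm root})$ is at most $q$ times the sum of the distances in (ii) and (iii).

Now add the root functionals of the two chains. By (4.2), their sum is at most $-(1-\gamma)\le-\frac78$ at both ends of $I$. At $z_{\rm root}$ it is therefore at most $-\frac78+4\operatorname{dist}(z_{\rm root},I)$. It follows that the two violations add up to at least $7/(8q)$. □

**Laying the tree out in time.** The state consists of registers $x_0\in Y$ and $x_1,\dots,x_d\in Y^{q^2}$, so that $n=2q^2+2dq^4$. Register $x_0$ holds the root variable. Register $x_{h+1}$ holds the variables of the children of the current node of depth $h$.

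Time is divided into unit intervals. The first one *tests* (i), and then the root is processed. Processing an interior node of depth $h$ takes one interval to *write* $x_{h+1}$ and one to test (ii), after which its children are processed in turn. Processing a leaf takes one interval to test (iii). Thus $T+1\le3q^{2d}$. Define

$$L_0(t,x,v)=g(t,x)+\sum_h|v_h|,$$

where the sum omits the register being written, if there is one. During writing, $g=0$. During a test, $g$ is the distance from the relevant entries of $x$ to the prescribed set.

We allow one relaxation. On each leaf interval, $C^0$ may be used in place of $C(u_{r-1},u_r)$ on a measurable set of measure at most $\frac12$. Any such $L_0$ is said to *represent* the chain.

**Lemma 4.5** (passage to arcs)**.** *Suppose $d\le q$. If $L_0$ represents a chain, then $L(t,x,v)=q^{-3}L_0(t,q^2x,q^2v)$ and $l=0$ define a normalized problem with optimal value 0. If two such problems come from chains that differ only in their last key, every arc has cost at least $1/(6q^6)$ in one of them.*

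**Proof.** The function $L_0$ is nonnegative, convex and Lipschitz with constant $\sqrt{d+2}\le q$. Write the true assignment into the registers by linear interpolation, starting with $x_1=\dots=x_d=0$. This arc has cost 0, and each of its registers has norm at most $\sqrt2\,q$. Both $|(x,\dot x)|^2$ and $|(x(0),x(T))|^2$ are at most $(2d+10)q^2\le q^4$. That proves the first assertion.

Given any arc, read off an assignment from $x_0(0)$ and from the contents of each register at the end of each writing. Until it is next written, a register moves by no more than the integral of its speed, and $L_0$ charges that integral in full.

The distance in a constraint is at most twice the integral of $g$ over its test, plus the movements of the registers involved. The contents from one writing are used in at most $q^2+1$ tests, and the same is true of $x_0$. So the violation is at most $2q^2\int L_0\,dt$. Lemma 4.4 gives $\int L_0\,dt\ge1/(6q^3)$ for one of the two problems, and rescaling finishes the proof. □

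**Proof of Theorem 4.3.** Let $\Lambda=\log_2k$ and $c=5/\delta$. Choose powers of two $\sigma\in[\Lambda^2,2\Lambda^2)$ and $B\in[\Lambda^c,2\Lambda^c)$. Let $d$ be least with $K=B^d>k$, and take $|P|=k^{\alpha+4}$. As $k\to\infty$,

$$d\sim\frac{\Lambda}{c\log_2\Lambda},\qquad\log_2q\sim(c+2)\log_2\Lambda .$$

For large $k$ we therefore have $d\le q$ and $|P|^{d+1}\le q^{\sigma+1}$, as well as

$$18q^{2d+6}=k^{2+4/c+o(1)}\le k^{2+\delta},\qquad n=O(\Lambda^{4c+9})\le(\log k)^{30/\delta}. \tag{4.5}$$

In particular $T\le k^{2+\delta}$ and $1/(6q^6)\ge(T+1)k^{-2-\delta}$. By Lemma 4.5, it suffices to represent two chains, differing only in their last key, so that the scheme receives identical reports. Rescaling does not affect the information in a report, so we work with $L_0$.

On a leaf interval, call the version of $L_0$ that uses $C^0$ the *reference* version. Let $C^{-u}$ be the convex cone generated by the $[V,a]$ in which $V$ does not end in $u$. Then

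$$C^{-u}\subset C(u,u')\subset C^0.$$

Consider a report for the reference version, and let $\xi\in Y$ be the leaf's entry in the reported minimizer. Say that the report *touches* $u$ if $\operatorname{dist}(\xi,C^{-u})>\operatorname{dist}(\xi,C^0)$. By Carathéodory's theorem, the point of $C^0$ nearest to $\xi$ uses at most $2q^2$ generators. A report therefore touches at most $2q^2$ keys.

A report that does not touch $u$ remains correct when $C^0$ is replaced by $C(u,u')$, whatever $u'$ may be. Indeed, the replacement can only raise the cost, and it leaves the cost unchanged at the reported point. So the minimizer and the value are the same. If the two distances at $\xi$ are positive, both distance functions are differentiable there and have the same gradient. If they vanish, both have 0 as their least-norm subgradient. The velocity terms are not affected.

We now answer the scheme for $K-1\ge k$ rounds, those after the $k$th being empty. Before round $r$ we maintain the following conditions.

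- The keys $u_0,\dots,u_{r-1}$ have been chosen.
- $L_0$ has been fixed except on the leaf intervals of index at least $r$, where only reference reports have been given.
- On each leaf interval of index $r$, the instants at which $u_{r-1}$ has been touched have measure at most $\frac12$.

These hold for $r=1$. The sets of instants in question are measurable, because minimizers of normal integrands are.

In round $r$, first give reference reports on all leaf intervals of index greater than $r$. At any instant in those intervals, at most $2q^2k^{\alpha+1}$ keys have now been touched. On each such interval, at most $4q^2k^{\alpha+1}$ keys can therefore have been touched on a set of measure greater than $\frac12$. There are $q^{2d}$ leaves, and $4q^{2d+2}k^{\alpha+1}<|P|$ by (4.5). So we can choose $u_r$ to have been touched on at most half of every leaf interval of index $r+1$.

Next fix $L_0$ on the leaf intervals of index $r$. Use $C^0$ at the instants where $u_{r-1}$ was touched in an earlier round, and use $C(u_{r-1},u_r)$ at the others. All earlier reports remain correct. Answer the remaining subproblems of round $r$ truthfully. The conditions now hold for $r+1$.

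After round $K-1$, fix $L_0$ on the leaf intervals of index $K$ by the same rule, once with $u_K=b$ and once with $u_K=b'$. Both results represent their chains, and both agree with every report given. The scheme returns the same arc for the two problems, and Lemma 4.5 applies. □

## 5 Refinements and limitations

Proposition 4.2 and Theorem 4.3 determine the exponent of decoupling over arbitrary horizons. Consider the numbers $\beta$ for which some scheme, of width polynomial in $n$ and $k$, guarantees an error $C(n)(T+1)k^{-\beta}$ on all normalized problems with $C$ a polynomial. Their supremum is exactly 2.

Randomization does not help a scheme that solves only polynomially many subproblems altogether.

**Proposition 5.1** (randomized schemes)**.** *Let a scheme be randomized but solve at most $k^\alpha$ subproblems per round in total, at instants of its choice. Then the error bound in Theorem 4.3 holds with probability at least $\frac14$ on some normalized problem of the size stated there.*

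**Proof.** Choose $u_1,\dots,u_{K-1}$ uniformly in $P$ and $u_K$ uniformly in $\{b,b'\}$, all independently. Use $C(u_{r-1},u_r)$ throughout each leaf interval of index $r$.

Consider a simulated run in which round $r$ receives reference reports on the leaf intervals of index greater than $r$, and true reports elsewhere. The subproblems of round $r$ depend on the chain only through $u_0,\dots,u_{r-1}$. Each reference report is therefore false with probability at most $2q^2/|P|$. The simulated run differs from the real one with probability at most $2q^2k^{\alpha+1}/|P|\le\frac14$.

Since $k<K$, the simulated output does not depend on $u_K$. By Lemma 4.5, its cost is at least $1/(6q^6)$ with probability at least $\frac12$. The real output has such a cost with probability at least $\frac14$, and some fixed chain does at least as well as this average. □

There is a polynomial barrier on a fixed horizon as well.

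**Corollary 5.2** (the unit interval)**.** *Theorem 4.3 remains true with $T=1$ if its lower bound is replaced by $k^{-4-2\delta}$.*

**Proof.** Put $\tilde L(s,x,v)=L(Ts,Tx,v)/T$ and $\tilde x(s)=x(Ts)/T$. Normalization is preserved, and costs are divided by $T^2$. Subproblems correspond under a linear change of variables. So do the least-norm subgradients, because these Lagrangians are sums of a function of $x$ and a function of $v$. The error is at least $k^{-2-\delta}/T\ge k^{-4-2\delta}$. □

Thus even on $[0,1]$, no decoupling scheme of polynomial width reaches accuracy $\varepsilon$ on all normalized problems in a number of rounds polynomial in $n$ and $\log(1/\varepsilon)$. The best exponent on a fixed horizon lies between 2 and 4, and we have not determined it. The lower bounds use a time-dependent $L$ and a dimension that grows slowly with $k$. They do not exclude faster rates for fixed $n$ with constants exponential in $n$.

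On the algorithmic side, Theorem 3.2 uses nothing about $\mathcal S$ beyond its being a closed subspace. It applies, for example, to the nonanticipativity subspace of a multistage stochastic program with Lipschitz costs and a bounded optimal policy. The iteration count there is independent of the number of scenarios, which may be infinite.

Like the procedure in [17], Algorithm 3.1 has been analyzed with exact integrals and exact linear-quadratic steps, and its constants have not been optimized. Definition 2.1 does leave room for cheaper local computations, since any triple satisfying it can be used. How accurately step (a) must be solved remains to be studied.

## References

[1] S. Bubeck and R. Eldan, "The entropic barrier: exponential families, log-concave geometry, and self-concordance," *Math. Oper. Res.* 44 (2019), 264–276.

[2] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655.

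[3] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vision* 40 (2011), 120–145.

[4] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811.

[5] S. Dong, Y.T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path," arXiv:2011.05365.

[6] J. Eckstein and D.P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Programming* 55 (1992), 293–318.

[7] U. Feige and J. Kilian, "Making games short," *Proc. 29th ACM Symposium on Theory of Computing*, 1997, 506–516.

[8] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM J. Numer. Anal.* 50 (2012), 700–709.

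[9] Y.T. Kalai, R. Raz and O. Regev, "On the space complexity of linear programming with preprocessing," *Proc. Innovations in Theoretical Computer Science*, 2016.

[10] X. Li, R.T. Rockafellar and D. Sun, "Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization," arXiv:2609.23519.

[11] T. Lin, S. Ma, Y. Ye and S. Zhang, "An ADMM-based interior-point method for large-scale linear programming," *Optim. Methods Softw.* 36 (2021), 389–424.

[12] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms* 30 (2007), 307–358.

[13] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity* 10 (1994), 451–463.

[14] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[15] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.* 22 (1993), 211–219.

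[16] R.T. Rockafellar, "Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity," *Set-Valued and Variational Analysis* 27 (2019), 863–893.

[17] R.T. Rockafellar, "Solving problems in convex optimal control by progressive decoupling in the dynamics," version of 12 April 2024.

[18] R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer-Verlag, 1997.

[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems* 29, 2016.

[20] Z. Xiong and R.M. Freund, "The role of level-set geometry on the performance of PDHG for conic linear optimization," preprint, 2024.
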